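\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\EVaR}{\operatorname{EVaR}}
\newcommand{\esssup}{\operatorname{ess\,sup}}

\title{Which risk functions guarantee strict optimal controls\\ for nondegenerate diffusions with controlled drift?}
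\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nondegenerate diffusion with controlled drift and a compact action space, the expected cost is minimized by a strict (action valued) control, with no convexity assumption on the data. We determine, in two broad classes, the risk functions of the total cost for which this remains true. A continuous law invariant risk function on $L^p$, $p<\infty$, has the property if and only if it is a function of the mean. Here no convexity, monotonicity or differentiability is assumed, and terminal costs may be discontinuous and unbounded. A law invariant convex risk measure on $L^\infty$ has the property if and only if its penalty is a nondecreasing convex function of relative entropy. The coherent examples are exactly the mean, the entropic values-at-risk and the essential supremum. Every other risk function in either class fails in a scalar problem with additive noise and two actions, in which a measure valued control is optimal and the infimum over strict controls is not attained. For convex risk measures, the data of this problem can be taken smooth and bounded.
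\end{abstract}

\section{Introduction}

Let a state process and its total cost be given by
\begin{equation}\label{eq:intro}
\D x_t=b(t,x_t,a_t)\,\D t+\sigma(t,x_t)\,\D w_t,\qquad C=\int_0^T c(t,x_t,a_t)\,\D t+g(x_T),
\end{equation}
where $w$ is a Brownian motion and the control $a$ takes values in a compact set $\Act$. If $\sigma$ is nondegenerate, then $\EE[C]$ is minimized by a \emph{strict}, that is $\Act$-valued, control, even when $\Act$ is finite. Deterministic problems behave differently. The standard example is
\begin{equation}\label{eq:young}
\text{minimize }\int_0^T y_t^2\,\D t\quad\text{subject to}\quad \dot y_t\in\{-1,+1\},\quad y_0=0 .
\end{equation}
Its infimum is approached by ever faster switching, or \emph{chattering}, and is attained only by a measure valued control \cite{Young}.

Isoh\"at\"al\"a and Haskell \cite{IH} replace the expectation by a law invariant risk function $\rho$ on $L^p$ and derive a minimum principle for measure valued controls. One of their reasons for admitting such controls is the suspicion that risk awareness may require them, and they name conditions for an optimal control to be strict as a subject for further work. We show that the suspicion is correct for \emph{every} continuous law invariant $\rho$ on $L^p$, $p<\infty$, that is not a function of the mean. On $L^\infty$ there are further exceptions, and we find all of them among convex risk measures.

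The mechanism is easiest to see for $\rho(C)=\EE[\varphi(C)]$. The controller can change the cost in two ways. The drift moves probability between outcomes, which is priced by $\varphi$. The running cost adds cash to the outcomes, which is priced by $\varphi'$. If $1,\varphi,\varphi'$ are linearly independent, the rate of exchange between these two effects depends on the running cost $y_t$ accrued so far. We use this dependence to reproduce the penalty in \eqref{eq:young}. The noise does not remove the resulting chattering, because $y$ has finite variation. The three functions are dependent precisely when $\varphi$ is affine or exponential.

\paragraph*{Literature review}

General existence theorems produce measure valued controls, and give strict ones under the Filippov--Roxin convexity condition \cite{EKNJ,HL,Lacker}. For nondegenerate diffusions that condition is unnecessary when the objective is an expectation \cite{Davis} or an exponential moment \cite{EKH}. Other risk functions are commonly treated by appending the accrued cost to the state, which makes the system degenerate; see \cite{MY} for the conditional value-at-risk in continuous time. In discrete time the same device yields optimal strict policies for general utility functions \cite{BR}, so the obstruction studied here belongs to continuous time. We know of no earlier classification of risk functions by the existence of strict optimal controls.

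Entropic risk measures are known to be singled out by time consistency \cite{KS} and by the validity of dynamic programming \cite{MGV}. Our requirement concerns existence only, and the controls may use the whole past and external randomization. It leads to a larger class, which contains the entropic value-at-risk \cite{AJ,FK}. The positive halves of our theorems follow from known arguments: the backward equation method of \cite{EKH}, and the interchange of infima used for the entropic value-at-risk in \cite{HPG}. The converse halves are the new part. They borrow the integration by parts of singular optimal control \cite{Kelley,Goh} and the penalization technique of viscosity solutions \cite{CIL}.

\paragraph*{Contributions and organization of the paper}

(\emph{i}) We show that a one-sided expansion of $\rho$ at a single law, with linearly independent coefficients, produces a problem with no strict optimal control (Proposition~\ref{prop:criterion}). (\emph{ii}) We classify the continuous law invariant risk functions on $L^p$, $p<\infty$, that always admit strict optimal controls (Theorem~\ref{thm:Lp}). (\emph{iii}) We do the same for law invariant convex risk measures on $L^\infty$, with smooth counterexamples (Theorem~\ref{thm:convex}).

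Section~\ref{sec:model} sets up the model and Section~\ref{sec:risk} introduces the expansions. Section~\ref{sec:main} contains the main results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Model}\label{sec:model}

Fix $T>0$ and $p\in[1,\infty]$. We write $L^p=L^p(0,1)$, $\int f=\int_0^1f(u)\,\D u$, and $|B|$ for Lebesgue measure. The left-continuous quantile function of a random variable $X$ is $q_X$, so $q_X(1)=\esssup X$. The space $C_b^\infty$ consists of the smooth functions whose derivatives of all orders, including order zero, are bounded.

\begin{assumption}\label{assu}
(i) $\Act$ is a compact metric space and $x_0\in\RR^d$. (ii) The functions $b$ and $c$ are bounded, Borel, and continuous in $a$. (iii) The $d\times d$ matrix $\sigma(t,x)$ is Borel, Lipschitz in $x$ uniformly in $t$, and bounded with bounded inverse. (iv) The function $g$ is Borel. If $p=\infty$ it is bounded. If $p<\infty$, then $\EE|g(x^0_T)|^{\bar p}<\infty$ for some $\bar p>p$, where $x^0$ solves \eqref{eq:intro} with $b=0$.
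\end{assumption}

A problem satisfying Assumption~\ref{assu} is called \emph{regular}. We use the solution concept of \cite{IH}. Since $\sigma$ is not controlled, it coincides with the usual relaxed one.

\begin{defn}
A \emph{vague solution}, denoted $\pi$, consists of a filtered probability space satisfying the usual conditions, a Brownian motion $w$ in that filtration, a progressively measurable process $(\pi_t)$ of probability measures on $\Act$, and a continuous adapted process $x$ starting at $x_0$, such that
\[
\D x_t=\int_\Act b(t,x_t,a)\,\pi_t(\D a)\,\D t+\sigma(t,x_t)\,\D w_t .
\]
It is \emph{strict} if every $\pi_t$ is a Dirac measure. Its accrued and total costs are
\[
y_t=\int_0^t\int_\Act c(s,x_s,a)\,\pi_s(\D a)\,\D s,\qquad C^\pi=y_T+g(x_T).
\]
\end{defn}

By Girsanov's theorem, every vague solution carries an equivalent measure $\PP^0$ under which $x$ has the law of $x^0$. Each moment of $\D\PP/\D\PP^0$ and of its reciprocal is bounded uniformly in $\pi$. Hence $C^\pi$ is $p$-integrable, and there is a constant $L$, independent of $\pi$, such that
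\begin{equation}\label{eq:girsanov}
\PP^0(A)\le L\,\PP(A)^{1/2}\quad\text{for all events }A.
\end{equation}
Our counterexamples have the following form.

\begin{defn}
A regular problem is \emph{elementary} if $d=1$, $x_0=0$, $\sigma=1$, $\Act=\{-1,+1\}$, and
\[
b(t,x,a)=a\,b_1(t,x),\qquad c(t,x,a)=a\,h(t,x),
\]
with $b_1,h\in C_c^\infty((0,T)\times\RR)$ and $h\not\equiv0$. We denote by $\pi^0$ the solution with $\pi^0_t=\frac12(\delta_{-1}+\delta_{+1})$. It has $x=w$, $y=0$ and total cost $g(w_T)$.
\end{defn}

The next example has an unbounded cost rate, but shows the effect in closed form.

\begin{example}
Let $\D x_t=a_t\,\D t+\D w_t$, $x_0=0$, $\Act=\{-1,+1\}$, $c=-ae^{x-3t/2}$ and $g=e^{x-3T/2}$. Put $u_t=e^{x_t-3t/2}$ and $z_t=y_t+u_t$. Under every control, $\D z_t=u_t(\D w_t-\D t)$ and $z_T=C^\pi$. It\^o's formula for $e^{t-T}z_t^2$ gives
\[
\EE\bigl[(C^\pi)^2\bigr]=e^{-T}+\EE\int_0^Te^{t-T}y_t^2\,\D t .
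\]
Equal weights on the two actions are therefore optimal for the second moment, and no strict control is.
\end{example}

\section{Risk functions}\label{sec:risk}

\paragraph*{Risk aware objective function}

A \emph{risk function} is a law invariant map $\rho:L^p\to\RR$. For a random variable $X$ on any probability space we put $\rho(X)=\rho(q_X)$. We call $\rho$ a \emph{convex risk measure} if it is convex, nondecreasing, and satisfies $\rho(X+m)=\rho(X)+m$ for $m\in\RR$. It is \emph{coherent} if it is also positively homogeneous. Convex risk measures are $1$-Lipschitz in the supremum norm.

For bounded $X$, the entropic risk measure and the entropic value-at-risk are
\[
\Ent_\theta(X)=\frac1\theta\ln\EE[e^{\theta X}],\qquad \EVaR_\eta(X)=\sup\{\EE_Q[X]:H(Q|\PP)\le\eta\},
\]
where $H$ is relative entropy. Both parameters range over $[0,\infty]$. The value $0$ gives the mean and the value $\infty$ gives the essential supremum. Both families are nondecreasing and continuous in the parameter, and $\eta\mapsto\EVaR_\eta(X)$ is concave. The Gibbs variational principle reads
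\begin{equation}\label{eq:gibbs}
\Ent_{1/\tau}(X)=\sup_{0\le\eta<\infty}\{\EVaR_\eta(X)-\tau\eta\},\qquad 0\le\tau<\infty .
\end{equation}

\begin{defn}
(i) A risk function $\rho$ is \emph{chattering free} if, in every regular problem, some strict solution minimizes $\rho(C^\pi)$ over all vague solutions. (ii) An elementary problem is a \emph{chattering problem} for $\rho$ if there is $\kappa>0$ such that
\begin{equation}\label{eq:chatter}
\rho(C^\pi)\ge\rho(C^{\pi^0})+\kappa\,\EE\int_0^Ty_t^2\,\D t\quad\text{for every vague solution }\pi.
\end{equation}
\end{defn}

In a chattering problem $\pi^0$ is optimal and no strict solution is. Indeed, a strict solution with $y\equiv0$ would have $h(t,x_t)=0$ for almost all $t$, which contradicts \eqref{eq:girsanov}.

\paragraph*{Subgradient pairs}

We need a one-sided expansion of $\rho$ that treats changes of probability and changes of cash separately. Write a reference cost as $\gamma(R)$, where $\gamma$ is a quantile function and the rank $R$ is uniform. We perturb the law of $R$ and add a payment $Y$.

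\begin{defn}\label{def:pair}
(i) Let $\epsilon\in[0,\frac12]$. A random pair $(R,Y)$ in $[0,1]\times[-1,1]$ is an \emph{$\epsilon$-perturbation} if the conditional law of $R$ given $Y$ almost surely has full support, and
\[
\bigl|\PP(R\in B)-|B|\bigr|\le\epsilon|B|,\qquad \EE\bigl[|Y|;R\in B\bigr]\le\epsilon|B|\qquad\text{for all Borel }B\subset[0,1].
\]
(ii) Let $\gamma$ be nondecreasing on $(0,1)$, with $\gamma\in L^{\bar p}$ for some $\bar p>p$, or $\gamma$ bounded if $p=\infty$. Then $(\phi,\psi)\in L^1\times L^1$ is a \emph{subgradient pair} of $\rho$ at $\gamma$ if there are $\omega\in L^1$ and $N<\infty$ such that
\begin{equation}\label{eq:pair}
\rho(\gamma(R)+Y)\ge\rho(\gamma)+\EE\Bigl[\phi(R)+\psi(R)Y-\tfrac12\omega(R)Y^2\Bigr]-\int\phi-N\epsilon^2
\end{equation}
for every $\epsilon$ and every $\epsilon$-perturbation. The pair is \emph{independent} if $1,\phi,\psi$ are linearly independent in $L^1$.
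\end{defn}

Let $\Gg$ be the convex cone of functions $\gamma(u)=\tilde\gamma(-\cos\pi u)$ with $\tilde\gamma\in C^\infty[-1,1]$ and $\tilde\gamma'>0$. It is uniformly dense in the continuous nondecreasing functions on $[0,1]$. The cosine serves only to make our terminal costs smooth.

Subgradient pairs have two sources. The first suits convex risk functions.

\begin{lem}\label{lem:linear}
Let $\gamma\in\Gg$ and $m\ge0$, and let $\psi\in L^1$ be nondecreasing and bounded below. Suppose that
\begin{equation}\label{eq:linear}
\rho(X)\ge\rho(\gamma)+\int(q_X-\gamma)\psi+m\,(q_X(1)-\gamma(1))\quad\text{for all bounded }X.
\end{equation}
Put $\phi(u)=\int_0^u\psi\gamma'$. Then $(\phi,\psi+m\chi)$ is a subgradient pair at $\gamma$ for every probability density $\chi$ on $(0,1)$.
\end{lem}

The second requires no regularity of $\rho$.

\begin{lem}\label{lem:prox}
Let $p<\infty$, let $\bar p>p$ be an even integer, let $K>0$, and let $\bar\gamma\in C^2[0,1]$ be nondecreasing. Suppose that $\gamma$ minimizes $\rho(q)+K\int(q-\bar\gamma)^{\bar p}$ over the nondecreasing $q\in L^{\bar p}$, and put $z=\gamma-\bar\gamma$. Then
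\begin{equation}\label{eq:prox}
\psi=-K\bar p\,z^{\bar p-1},\qquad\phi(u)=\int_0^u\psi\bar\gamma'-Kz(u)^{\bar p}
\end{equation}
form a subgradient pair at $\gamma$.
\end{lem}

\section{Existence of strict optimal controls}\label{sec:main}

\paragraph*{Main results}

The first theorem concerns risk functions on $L^p$ with $p$ finite, as in \cite{IH}.

\begin{thm}\label{thm:Lp}
Let $p\in[1,\infty)$ and let $\rho:L^p\to\RR$ be law invariant and continuous. Then $\rho$ is chattering free if and only if $\rho(X)$ is a function of $\EE[X]$. In every other case $\rho$ has a chattering problem, with a Borel and possibly unbounded terminal cost, in which the infimum over strict solutions equals $\rho(C^{\pi^0})$ and is not attained.
\end{thm}

Entropic risk measures are not finite on these spaces. The second theorem covers them.

\begin{thm}\label{thm:convex}
For a law invariant convex risk measure $\rho$ on $L^\infty$, the following are equivalent.
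\begin{enumerate}
\item[(a)] $\rho$ is chattering free.
\item[(b)] $\rho$ has no chattering problem with $g\in C_b^\infty$.
\item[(c)] There is a nondecreasing, convex, lower semicontinuous $\Gamma:[0,\infty)\to\RR\cup\{\infty\}$, with $\Gamma(0)<\infty$, such that
\[
\rho(X)=\sup_{H(Q|\PP)<\infty}\bigl\{\EE_Q[X]-\Gamma(H(Q|\PP))\bigr\}=\sup_{0\le\eta<\infty}\{\EVaR_\eta(X)-\Gamma(\eta)\}.
\]
\item[(d)] There is $\Lambda:[0,\infty]\to\RR\cup\{\infty\}$ such that $\rho(X)=\inf_{\theta\in[0,\infty]}\{\Ent_\theta(X)+\Lambda(\theta)\}$.
\end{enumerate}
If these conditions fail, there is a chattering problem with $g\in C_b^\infty$ in which the infimum over strict solutions equals $\rho(C^{\pi^0})$ and is not attained.
\end{thm}

\begin{cor}\label{cor}
(i) A law invariant coherent risk measure on $L^\infty$ is chattering free if and only if it equals $\EVaR_\eta$ for some $\eta\in[0,\infty]$. (ii) A continuous law invariant convex risk measure on $L^p$, $p<\infty$, has a chattering problem with $g\in C_b^\infty$ unless it is the mean plus a constant.
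\end{cor}

\begin{proof}
(i) In (c), the limit of $\rho(tX)/t$ as $t\to\infty$ is $\EVaR_{\eta_0}(X)$, where $\eta_0=\sup\{\eta:\Gamma(\eta)<\infty\}$. Conversely, every $\EVaR_\eta$ has the form (c).

(ii) Let $X_n=n\mathbf 1_{A_n}$, where $\PP(A_n)=e^{-n}$. For $n\ge\eta$, the measure $(1-\eta/n)\PP+(\eta/n)\PP(\cdot\mid A_n)$ has entropy at most $\eta$, so $\EVaR_\eta(X_n)\ge\eta$. Also $\Ent_\theta(X_n)\to0$ for $\theta<1$. Together with \eqref{eq:gibbs}, this gives
\begin{equation}\label{eq:bernoulli}
\EVaR_\eta(X_n)\to\eta\qquad(0\le\eta<\infty).
\end{equation}
Suppose the restriction of $\rho$ to $L^\infty$ has the form (c), with $\Gamma(\eta)<\infty$ for some $\eta>0$. Then $\rho(nX_n)\to\infty$ although $nX_n\to0$ in $L^p$, which is impossible. So (c) holds only for the mean plus a constant.
\end{proof}

\begin{rem}
In a chattering problem, a strict solution that switches action at most $n$ times exceeds the optimal value by at least $\kappa'(n+1)^{-2}$, for some $\kappa'>0$. To see this, take a rectangle $I\times J$ on which $|h|\ge h_0>0$. By \eqref{eq:girsanov}, the probability that $x$ stays in $J$ during $I$ is bounded below uniformly in $\pi$. On that event, $I$ splits into at most $n+1$ intervals on which $y$ is monotone with speed at least $h_0$. Hence $\int_Iy_t^2\,\D t\ge h_0^2|I|^3/(12(n+1)^2)$, and \eqref{eq:chatter} applies.
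\end{rem}

\paragraph*{Proofs of the main results}

We state four intermediate results, proved in Appendix~\ref{sec:proofs4}, and then assemble them. The first is the construction on which both theorems rest.

\begin{prop}\label{prop:criterion}
If a risk function $\rho$ has an independent subgradient pair at $\gamma$, then it has a chattering problem in which $C^{\pi^0}$ has quantile function $\gamma$. If $\gamma\in\Gg$, one can take $g\in C_b^\infty$. If $p<\infty$ or $\gamma\in\Gg$, there are strict solutions $\pi^n$ with $\|q_{C^{\pi^n}}-\gamma\|_p\to0$.
\end{prop}

\begin{rem}
The construction can be read through the minimum principle of \cite{IH}. In the differentiable case, the functions $D$ and $V_x$ in the proof give the risk adjustment process and the adjoint process along $\pi^0$. The drift is chosen so that the Hamiltonian does not depend on the action, which makes $\pi^0$ a singular control. Independence of the pair leaves enough freedom to impose a second order condition of Kelley type, and localization turns that condition into global optimality.
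\end{rem}

The next two lemmas show that independent pairs exist outside the exceptional classes.

\begin{lem}\label{lem:Lp}
Let $p<\infty$, and let $\rho$ be a continuous risk function that is not a function of the mean. Then there is a bounded, Lipschitz, strictly increasing $\varphi:\RR\to\RR$ such that $\varphi\circ\rho$ has an independent subgradient pair.
\end{lem}

\begin{lem}\label{lem:rigid}
If a law invariant convex risk measure on $L^\infty$ has no independent subgradient pair at any $\gamma\in\Gg$, then it has the form (c).
\end{lem}

The last lemma collects what we need from the classical theory.

\begin{lem}\label{lem:classical}
Consider a regular problem. (i) The values $\EE[C^\pi]$ form a compact interval, and each is attained by a strict solution. (ii) If $g$ is bounded, then $J(\theta)=\inf_\pi\Ent_\theta(C^\pi)$ is attained by a strict solution for every $\theta\in[0,\infty]$, and $J$ is continuous on $[0,\infty]$.
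\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:Lp}]
If $\rho(X)=f(\EE[X])$, then $f$ is continuous and Lemma~\ref{lem:classical}(i) gives a strict minimizer. Otherwise, Lemma~\ref{lem:Lp} and Proposition~\ref{prop:criterion} give a chattering problem for $\varphi\circ\rho$. Since $\varphi$ is strictly increasing and Lipschitz, \eqref{eq:chatter} holds for $\rho$ with a different $\kappa>0$. By continuity, $\rho(C^{\pi^n})\to\rho(C^{\pi^0})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Clearly (a) implies (b). If (c) fails, Lemma~\ref{lem:rigid} and Proposition~\ref{prop:criterion} give a chattering problem with $g\in C_b^\infty$. In it $\rho(C^{\pi^n})\to\rho(C^{\pi^0})$, because $\rho$ is Lipschitz. This proves that (b) implies (c), and also the last assertion.

Assume (c). If $\Gamma=\infty$ on $(0,\infty)$, then $\rho=\Ent_0-\Gamma(0)$. Otherwise, Fenchel duality in the variable $\eta$ and \eqref{eq:gibbs} give
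\[
\rho(X)=\min_{\tau\ge0}\Bigl\{\Ent_{1/\tau}(X)+\sup_{\eta\ge0}\,(\tau\eta-\Gamma(\eta))\Bigr\}.
\]
In both cases (d) holds.

Assume (d). The function $\Lambda$ is bounded below by $\rho(0)$. Since $\Ent_\theta(X)$ is continuous in $\theta$, we may replace $\Lambda$ by its lower semicontinuous hull. Then $\inf_\pi\rho(C^\pi)=\inf_\theta\{J(\theta)+\Lambda(\theta)\}$, and by Lemma~\ref{lem:classical}(ii) the right side is attained at some $\theta$. A strict minimizer of $\Ent_\theta(C^\pi)$ minimizes $\rho(C^\pi)$, which proves (a).
\end{proof}

\section{Examples of risk functions}\label{sec:ex}

Corollary~\ref{cor}(ii) gives smooth chattering problems for the conditional value-at-risk at every level in $(0,1)$. It does the same for the mean-semideviation and its smoothed version from \cite{IH}, with weight in $(0,1]$. Proposition~\ref{prop:criterion} also applies directly to risk functions that are not convex risk measures.

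\begin{example}[Mean-deviation]
Let $\rho(X)=\EE[X]+\lambda\|X-\EE[X]\|_2$ with $\lambda>0$, and let $\gamma\in\Gg$ satisfy $\int\gamma=0$ and $\int\gamma^2=1$. The Cauchy--Schwarz inequality gives \eqref{eq:linear} with $m=0$ and $\psi=1+\lambda\gamma$. Up to a constant, $\phi=\gamma+\lambda\gamma^2/2$. The pair is independent, so there is a chattering problem with $g\in C_b^\infty$.
\end{example}

\begin{example}[Value-at-risk]
Let $\rho(X)=q_X(\alpha)$ on $L^1$, with $\alpha\in(0,1)$. This risk function is discontinuous. In Lemma~\ref{lem:prox} take $\bar p=2$, $\bar\gamma(u)=u$ and $K=4/\alpha^2$. If $q(\alpha)=t$, the penalized objective is at least $t+K\int_0^\alpha(u-t)_+^2\,\D u$, and this is least at $t=\alpha/2$. Thus the minimizer equals $\alpha/2$ on $(\alpha/2,\alpha]$ and $u$ elsewhere. Formula \eqref{eq:prox} gives the independent pair
\[
\phi=\mathbf 1_{(\alpha,1)},\qquad\psi(u)=2K(u-\alpha/2)\mathbf 1_{(\alpha/2,\alpha]}(u).
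\]
Hence the value-at-risk has a chattering problem with a bounded Borel terminal cost.
\end{example}

\section{Conclusions}\label{sec:concl}

Nondegenerate noise guarantees strict optimal controls only for a narrow class of objectives. Among continuous law invariant risk functions on $L^p$, $p<\infty$, these are the functions of the mean. Among law invariant convex risk measures on $L^\infty$, they are the lower envelopes of shifted entropic risk measures. For every other objective in these classes, a general existence theory must admit measure valued controls or restrict the data.

The results have some limits. The chattering problems are tuned to the risk function, and we do not claim that they are typical. The negative statements persist in any larger class of problems, but the positive ones are proved only for uncontrolled $\sigma$. We have not classified nonconvex risk functions on $L^\infty$, and we do not know whether the terminal cost in Theorem~\ref{thm:Lp} can always be taken smooth and bounded.

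\appendix
\section{Proofs of the results}\label{sec:proofs}

\subsection{Proofs for Section 3}

Let $(R,Y)$ be an $\epsilon$-perturbation and let $F$ be the distribution function of $R$. Then $F(R)$ is uniform, $|F'-1|\le\epsilon$, and $|(F^{-1})'-1|\le2\epsilon$. For $f$ absolutely continuous on $[0,1]$,
\begin{equation}\label{eq:parts}
\EE[f(R)]-\int f=-\int_0^1f'(u)(F(u)-u)\,\D u .
\end{equation}
Put $X=\gamma(R)+Y$. The constants in $O(\cdot)$ below do not depend on the perturbation.

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The Hardy--Littlewood inequality gives
\[
\int q_X\psi\ge\EE[\gamma(R)\psi(F(R))]+\EE[Y\psi(F(R))].
\]
The first term equals $\int\psi\cdot(\gamma\circ F^{-1})$. Since $F^{-1}(u)-u=u-F(u)+O(\epsilon^2)$ uniformly, Taylor's formula and \eqref{eq:parts} show that it equals $\int\psi\gamma+\EE[\phi(R)]-\int\phi+O(\epsilon^2)$. The second term differs from $\EE[Y\psi(R)]$ by at most
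\[
\epsilon\int|\psi\circ F-\psi|=\epsilon\int_{(0,1)}|F^{-1}(u)-u|\,\D\psi(u)\le2\epsilon^2\int_{(0,1)}(1-u)\,\D\psi(u)=O(\epsilon^2).
\]
Finally, the full support condition gives
\[
q_X(1)-\gamma(1)=\esssup Y\ge\frac{\EE[Y\chi(R)]}{\EE[\chi(R)]}\ge\EE[Y\chi(R)]-2\epsilon^2,
\]
because $|\EE[Y\chi(R)]|\le\epsilon$ and $|\EE[\chi(R)]-1|\le\epsilon$. Substitution in \eqref{eq:linear} gives \eqref{eq:pair} with $\omega=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
Put $\Delta=\bar\gamma\circ F-\bar\gamma$. Then $\Delta(u)=\bar\gamma'(u)(F(u)-u)+O(\epsilon^2)=O(\epsilon)$. The monotone coupling minimizes convex transport costs, so the minimality of $\gamma$ gives
\[
\rho(X)-\rho(\gamma)\ge K\int z^{\bar p}-K\,\EE\bigl[(X-\bar\gamma(F(R)))^{\bar p}\bigr].
\]
Here $X-\bar\gamma(F(R))=z(R)+Y-\Delta(R)$. We expand the power around $z(R)$ and take for $\omega$ a large multiple of $(1+|z|)^{\bar p-2}$. The right side is then at least
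\[
K\int z^{\bar p}-K\,\EE[z(R)^{\bar p}]+\EE[\psi(R)(Y-\Delta(R))]-\tfrac12\EE[\omega(R)Y^2]-O(\epsilon^2).
\]
By \eqref{eq:parts}, $-\EE[\psi(R)\Delta(R)]=\EE[f(R)]-\int f+O(\epsilon^2)$, where $f(u)=\int_0^u\psi\bar\gamma'$. This is \eqref{eq:pair}.
\end{proof}

\subsection{Proofs for Section 4}\label{sec:proofs4}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Let $\phi,\psi,\omega,N$ be as in \eqref{eq:pair}. Let $n_t$ be the centered Gaussian density of variance $t$, let $\Hh=\partial_t+\frac12\partial_x^2$, and fix $t_0\in(0,T)$. The terminal cost will be $g=\gamma\circ\Theta$, where $\Theta:\RR\to[0,1]$ maps $n_T(z)\,\D z$ to Lebesgue measure.

For any such $\Theta$ and any $f\in L^1$, put
\[
\hat f(t,x)=\int_\RR f(\Theta(z))\,n_{T-t}(z-x)\,\D z,\qquad0<t<T.
\]
The ratio $n_{T-t}(z-x)/n_T(z)$ and its derivatives in $(t,x)$ are bounded in $z$ and vanish as $|z|\to\infty$, locally uniformly in $(t,x)$. Hence $\hat f$ is smooth and $\Hh\hat f=0$. On compact sets, $\hat f$ and its derivatives are bounded by multiples of $\|f\|_1$ that do not depend on $\Theta$. In particular, maximizing the ratio over $z$ gives
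\begin{equation}\label{eq:G}
|\hat f(t_0,x)|\le G(x)\|f\|_1,\qquad G(x)=\sqrt{T/(T-t_0)}\;e^{x^2/(2t_0)} .
\end{equation}
Put $V=\hat\phi$, $D=\hat\psi$ and $W=\hat\omega$. Where $V_x\ne0$, define
\[
\beta=-D/V_x,\qquad S=\beta D_x-W .
\]
Since $\Hh$ annihilates $D$, $D_x$, $V_x$ and $W$, the product rule gives
\begin{equation}\label{eq:HS}
\Hh S=\frac{(D_{xx}V_x-D_xV_{xx})(DV_{xx}-D_xV_x)}{V_x^3}.
\end{equation}

\emph{Step 1: the terminal cost.} We construct $\Theta$ so that
\begin{equation}\label{eq:kelley}
V_x\ne0,\qquad S>0,\qquad\Hh S<0\qquad\text{at }(t_0,0).
\end{equation}
By independence of the pair, there are $k_1,k_2\in C_c^\infty(0,1)$ with
\[
\int k_1=\int k_2=\int k_1\psi=\int k_2\phi=0,\qquad\int k_1\phi=\int k_2\psi=1 .
\]
Let $e_1,e_2$ be bounded Borel functions with $\int_\RR e_in_T=0$, small enough that
\[
k(z,u)=1+e_1(z)k_1(u)+e_2(z)k_2(u)\ge\tfrac12 .
\]
Cut $\RR$ into $n$ consecutive intervals $I_j$ of equal $n_T$-measure. On $I_j$, let $\Theta_n$ be the monotone map that transports $n_T(z)\,\D z$ to the measure with density $u\mapsto\int_{I_j}k(z,u)n_T(z)\,\D z$. Take it increasing for even $j$ and decreasing for odd $j$. Then $\Theta_n$ is continuous. The target densities sum to one, so $\Theta_n$ maps $n_T(z)\,\D z$ to Lebesgue measure.

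For $f\in L^1$ and continuous $\chi$ vanishing at infinity,
\[
\int_\RR f(\Theta_n(z))\chi(z)n_T(z)\,\D z\to\int_\RR\int_0^1f(u)\chi(z)k(z,u)n_T(z)\,\D u\,\D z .
\]
Indeed, the two sides agree for functions that are constant on each $I_j$, and the largest oscillation of $\chi$ on these intervals tends to zero. It follows that the values at $(t_0,0)$ of $V,D$ and their first two $x$-derivatives converge to the corresponding values at $x=0$ of
\[
\int\phi+\int_\RR e_1(z)n_{T-t_0}(z-x)\,\D z,\qquad\int\psi+\int_\RR e_2(z)n_{T-t_0}(z-x)\,\D z .
\]
The functions $n_T$, $n_{T-t_0}$, $n_{T-t_0}'$, $n_{T-t_0}''$ are linearly independent. So by the choice of $e_1,e_2$, the limits of $V_x$, $V_{xx}$, $D-\int\psi$, $D_x$, $D_{xx}$ can be any sufficiently small numbers.

Choose limits with $D_x\ne0$, $DD_{xx}<0$ and $V_{xx}=0$. Then choose $V_x\neq0$ so that $-DD_x/V_x>G(0)\|\omega\|_1$. For these values, \eqref{eq:HS} equals $(-DD_x/V_x)(D_{xx}/D)<0$. The strict inequalities persist for large $n$. In view of \eqref{eq:G}, $\Theta=\Theta_n$ satisfies \eqref{eq:kelley}.

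Let $\Phi$ be the distribution function of $n_T$. The map $\Theta$ is smooth inside each $I_j$. Near an endpoint $z_j$ of $I_j$, finite or not, either $\Theta$ or $1-\Theta$ equals $n|\Phi(z)-\Phi(z_j)|$, because the $k_i$ have compact support. So $\cos\pi\Theta$ is a smooth function of $\Phi(z)\in[0,1]$, and $g\in C_b^\infty$ when $\gamma\in\Gg$. For other $\gamma$, define $g$ arbitrarily at the finitely many points where $\Theta\in\{0,1\}$.

\emph{Step 2: the drift and the cost rate.} Choose $c_1,\delta_0>0$ such that $V_x\ne0$, $S\ge2c_1$ and $\Hh S\le-2c_1$ on the square $\{|t-t_0|\le4\delta_0,\ |x|\le4\delta_0\}\subset(0,T)\times\RR$. Take smooth functions $\zeta_1,\zeta_2:\RR\to[0,1]$. Let $\zeta_1=1$ for $|x|\le2\delta_0$ and $\zeta_1=0$ for $|x|\ge3\delta_0$. Let $\zeta_2=0$ for $|x|\le\delta_0$ and $\zeta_2=1$ for $|x|\ge2\delta_0$. Put
\[
\tilde S=\zeta_1S+2c_1(1-\zeta_1)+M(t_0-t)\zeta_2 .
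\]
The last term contributes $-M\zeta_2+\frac12M(t_0-t)\zeta_2''$ to $\Hh\tilde S$. Choosing first $M$ large and then $\delta_1\in(0,\delta_0)$ small, we obtain
\begin{equation}\label{eq:barrier}
\tilde S\ge c_1,\qquad\Hh\tilde S\le-c_1\qquad\text{on }[t_0-\delta_1,t_0]\times\RR .
\end{equation}
On this strip $\tilde S$ has bounded derivatives, and $\tilde S=S$ for $|x|\le\delta_0$.

For small $\delta<\delta_1\wedge1$, let $h\not\equiv0$ be smooth, with $0\le h\le\delta$ and support in $O_\delta=[t_0-\delta,t_0]\times[-\delta,\delta]$. Put $b_1=\beta h$. This defines an elementary problem. Every vague solution satisfies
\[
\D x_t=\beta(t,x_t)\,\D y_t+\D w_t,\qquad|\dot y_t|\le\delta\,\mathbf 1_{O_\delta}(t,x_t).
\]
Fix a vague solution and put
\[
R=\Theta(x_T),\qquad Y=y_T=y_{t_0},\qquad\Ee=\EE[Y^2]+\EE\int_0^{t_0}y_t^2\,\D t .
\]
Then $C^\pi=\gamma(R)+Y$. Below, $L$ denotes constants that depend on neither $\delta$ nor the solution.

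\emph{Step 3: the main term in \eqref{eq:pair}.} For bounded $f$ we have $\EE[f(R)\mid\mathcal F_{t_0}]=\hat f(t_0,x_{t_0})$, and $\hat f$ extends to $t=0$ with $\hat f(0,0)=\int f$. It\^o's formula gives
\begin{align}
\EE[f(R)]-\int f&=\EE\int_0^{t_0}\beta\hat f_x\,\D y_t,\label{eq:ito0}\\
\EE[Y^jf(R)]&=\EE\int_0^{t_0}\bigl(jy_t^{j-1}\hat f+y_t^j\beta\hat f_x\bigr)\,\D y_t,\qquad j=1,2,\notag
\end{align}
where the functions are evaluated at $(t,x_t)$. The right sides are continuous in $f\in L^1$, since $O_\delta$ is compact. In particular $R$ has a bounded density, and the identities extend to all $f\in L^1$. As $\beta V_x+D=0$, they yield
\[
\EE\Bigl[\phi(R)+\psi(R)Y-\tfrac12\omega(R)Y^2\Bigr]-\int\phi=\EE\int_0^{t_0}\tilde Sy_t\,\D y_t-\frac12\EE\int_0^{t_0}\beta W_xy_t^2\,\D y_t .
\]
It\^o's formula for $\tilde S(t,x_t)y_t^2$ on $[t_0-\delta,t_0]$ shows that the first term on the right equals
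\[
\frac12\EE\bigl[\tilde S(t_0,x_{t_0})Y^2\bigr]-\frac12\EE\int_{t_0-\delta}^{t_0}y_t^2\,\Hh\tilde S\,\D t-\frac12\EE\int_{t_0-\delta}^{t_0}\beta\tilde S_xy_t^2\,\D y_t .
\]
By \eqref{eq:barrier} and $|\dot y|\le\delta$,
\begin{equation}\label{eq:gain}
\EE\Bigl[\phi(R)+\psi(R)Y-\tfrac12\omega(R)Y^2\Bigr]-\int\phi\ge\Bigl(\frac{c_1}2-L\delta\Bigr)\Ee .
\end{equation}

\emph{Step 4: the error term in \eqref{eq:pair}.} Let $\zeta$ be a fixed smooth cutoff, supported in the interior of the square of Step~2 and equal to one on $O_{\delta_1}$. For $f=\mathbf 1_B$, the function $\zeta\beta\hat f_x$ has compact support and $C^2$ norm at most $L|B|$. Applying It\^o's formula to its product with $y$ on $[0,T]$, we obtain from \eqref{eq:ito0} that
\[
\bigl|\PP(R\in B)-|B|\bigr|\le L|B|\,\EE\int_0^T|y_t|\,\D t .
\]
By \eqref{eq:G}, $\EE[|Y|;R\in B]\le|B|\,\EE[|Y|G(x_{t_0})]$. The conditional law of $R$ given $\mathcal F_{t_0}$ is equivalent to Lebesgue measure. Hence $(R,Y)$ is an $\epsilon$-perturbation with
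\begin{equation}\label{eq:eps}
\epsilon=L\,\EE\int_0^T|y_t|\,\D t+\EE[|Y|G(x_{t_0})],
\end{equation}
provided this number is at most $\frac12$.

Let $\Omega_\delta$ be the event that the graph of $w$ meets $O_\delta$. Outside $\Omega_\delta$ we have $x=w$ and $y\equiv0$. As $\delta\downarrow0$, these events decrease to the null event $\{w_{t_0}=0\}$. For small $\delta$ we have $|x-w|\le1$, so on $\Omega_\delta$,
\[
|x_{t_0}|\le2+\sup_{7t_0/8\le t\le t_0}|w_{t_0}-w_t|=:Z .
\]
Gaussian tail bounds give $\EE[G(Z)^2]<\infty$. The Cauchy--Schwarz inequality now yields
\[
\epsilon^2\le L\bigl(\PP(\Omega_\delta)+\EE[G(Z)^2;\Omega_\delta]\bigr)\Ee=o(1)\,\Ee\qquad(\delta\downarrow0),
\]
uniformly over solutions. Also $\Ee\le1+T$. So we can fix $\delta$ such that, for all solutions, $\epsilon\le\frac12$ and, by \eqref{eq:pair} and \eqref{eq:gain},
\[
\rho(C^\pi)\ge\rho(\gamma)+\frac{c_1}4\Ee .
\]
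Since $\rho(C^{\pi^0})=\rho(\gamma)$ and $\EE\int_0^Ty_t^2\,\D t\le(1+T)\Ee$, this proves \eqref{eq:chatter}.

\emph{Step 5: strict approximations.} On $[j/n,(j+1)/n)$, use the action $-1$ if $y_{j/n}\ge0$ and $+1$ otherwise. This defines a strict solution with $|y|\le\delta/n$, so the number \eqref{eq:eps} tends to zero. Let $F_n$ be the distribution function of $R$. The quantile function of the total cost is within $\delta/n$ of $\gamma\circ F_n^{-1}$. The latter converges to $\gamma$ uniformly if $\gamma\in\Gg$. If $p<\infty$, it converges almost everywhere and is bounded in $L^{\bar p}$, so it converges in $L^p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Lp}]
By continuity, there are $q_0,q_1\in C^\infty[0,1]$ with positive derivatives, equal integrals, and $\rho(q_0)<\rho(q_1)$. Replace $\rho$ by a suitable $\varphi\circ\rho$, so that
\[
0\le\rho\le6,\qquad\rho(q_0)<1,\qquad\rho(q_1)>5 .
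\]
Fix $\delta>0$ such that the last two inequalities persist in the $L^p$-balls of radius $6\delta$ about $q_0$ and $q_1$.

\emph{Step 1: a family with long, thin tails.} Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\ell>0$ put
\[
\chi_\ell(u)=\chi(u/\ell)+\chi((1-u)/\ell)-1,\qquad\tau_\ell(u)=\chi(u/\ell)-\chi((1-u)/\ell).
\]
Then $\chi_\ell\in C_c^\infty(0,1)$, $|\tau_\ell|=1-\chi_\ell$ and $\tau_\ell'=|\chi_\ell'|$. Put
\[
L=\|q_1-q_0\|_\infty,\qquad M=\ell^{-1/(2p)},\qquad\xi_0=\chi_{2\ell}(q_1-q_0),\qquad\xi_1=\delta\chi_\ell,
\]
and define
\[
\gamma_{s,r}=q_0+L\tau_{2\ell}+M\tau_\ell+s\xi_0+r\xi_1,\qquad(s,r)\in[0,1]\times[-5,5].
\]
Once $M\ge5\delta$, we have $\gamma_{s,r}'\ge\min(q_0',q_1')>0$. As $\ell\to0$, the function $\gamma_{s,r}$ converges to $(1-s)q_0+sq_1+r\delta$ in $L^p$, uniformly in $(s,r)$. For small $\ell$, therefore,
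\begin{equation}\label{eq:ends}
\rho(\gamma_{0,0})<1,\qquad\rho(\gamma_{1,r})>5\quad\text{for }|r|\le5 .
\end{equation}
We claim that for small $\ell$ we also have
\begin{equation}\label{eq:dominate}
\Bigl|\int e^{\theta\gamma_{s,r}}\xi_0\Bigr|\le\int e^{\theta\gamma_{s,r}}\xi_1\qquad\text{for all }\theta\in\RR\text{ and all }(s,r).
\end{equation}
There is $L'$, independent of $\ell$, with $|\gamma_{s,r}-M\tau_\ell|\le L'$. On $[2\ell,1-2\ell]$, which contains the support of $\xi_0$, we have $\tau_\ell=0$ and $\xi_1=\delta$.

Let $|\theta|\le\theta_0$. Since $\int(q_1-q_0)=0$, the left side of \eqref{eq:dominate} is at most $8\ell L+L(e^{\theta_0L'}-1)$. The right side is at least $\frac12\delta e^{-\theta_0L'}$. This proves the claim for a fixed small $\theta_0$ and all small $\ell$.

Let $|\theta|\ge\theta_0$. The left side is at most $Le^{|\theta|L'}$. Integrating only over $\{\theta\tau_\ell\ge|\theta|/2\}$ shows that the right side is at least $c_0\delta\ell e^{|\theta|(M/2-L')}$, where $c_0>0$ depends only on $\chi$. Since $\ell e^{\theta_0(M/2-2L')}\to\infty$ as $\ell\to0$, the claim follows. We now fix $\ell$.

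\emph{Step 2: penalization.} Let $\bar p>p$ be even and put $\Pi(s,r)=\sqrt{1+r^2}-2s$. For $K>0$, minimize
\[
\rho(q)+K\int(q-\gamma_{s,r})^{\bar p}+\Pi(s,r)
\]
over $(s,r)$ and the nondecreasing $q\in L^{\bar p}$. A minimizing sequence is bounded in $L^{\bar p}$, so by Helly's theorem a subsequence converges almost everywhere and in $L^p$. By Fatou's lemma there is a minimizer $(\gamma,s_K,r_K)$. Put $\bar\gamma=\gamma_{s_K,r_K}$ and $\varpi=K(\gamma-\bar\gamma)^{\bar p}$.

The minimum is at most $m_\infty=\min_{s,r}\{\rho(\gamma_{s,r})+\Pi(s,r)\}$. Hence $\|\gamma-\bar\gamma\|_p\to0$ as $K\to\infty$. By continuity, $\liminf\{\rho(\gamma)+\Pi(s_K,r_K)\}\ge m_\infty$. It follows that $\int\varpi\to0$, and that every limit point of $(s_K,r_K)$ attains $m_\infty$.

By \eqref{eq:ends}, $m_\infty<2$, whereas $\rho(\gamma_{s,r})+\Pi(s,r)>3$ if $s=1$ or $|r|=5$. Thus $s_K<1$ and $|r_K|<5$ for large $K$. Let $(\phi,\psi)$ be the subgradient pair \eqref{eq:prox}. The first order conditions in $s$ and $r$ give
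\begin{equation}\label{eq:foc}
\int\psi\xi_0\ge2,\qquad\Bigl|\int\psi\xi_1\Bigr|\le1 .
\end{equation}

\emph{Step 3: independence.} Suppose that $1,\phi,\psi$ are linearly dependent. Regard all functions as functions of $x=\bar\gamma(u)$ on the interval $I=\bar\gamma([0,1])$. Then $\phi=f-\varpi$, where $f$ is absolutely continuous and $f'=\psi$. We claim that there are $A,\theta\in\RR$ and a function $v$ such that, in the sense of distributions,
\begin{equation}\label{eq:approxexp}
(f-v)'=Ae^{\theta x},\qquad\|v\|_{L^1(I)}\le\|\varpi\|_{L^1(I)} .
\end{equation}
If $\phi$ is constant, take $v=\varpi$ and $A=0$. Otherwise $f'=\theta(f-\varpi)+c_2$ for some constants $\theta,c_2$. In that case take
\[
v(x)=|\theta|\int_{\{x'\in I:\ \theta(x'-x)>0\}}e^{-\theta(x'-x)}\varpi(x')\,\D x' .
\]
This function satisfies $v'=\theta(v-\varpi)$ and the bound in \eqref{eq:approxexp}. Hence $(f-v)'=\theta(f-v)+c_2$, which proves the claim.

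Test \eqref{eq:approxexp} against $(\xi_i/\bar\gamma')\circ\bar\gamma^{-1}$. This function is smooth and has compact support in the interior of $I$. Its derivative, and also $\bar\gamma'$, are bounded uniformly in $K$. We obtain
\[
\int\psi\xi_i=A\int e^{\theta\bar\gamma}\xi_i+O\Bigl(\int\varpi\Bigr),\qquad i=0,1 .
\]
For large $K$ this contradicts \eqref{eq:dominate} and \eqref{eq:foc}. So the pair is independent for all large $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
We use the representation theorem for law invariant convex risk measures on $L^\infty$ (see \cite{JST} and \cite[Section 4.5]{FS}). It states that
\[
\rho(X)=\sup_\psi\Bigl\{\int q_X\psi-\alpha(\psi)\Bigr\}
\]
for some penalty $\alpha$, where $\psi$ ranges over the nondecreasing probability densities on $(0,1)$. In particular $\rho$ is continuous along bounded increasing sequences. We also use that for bounded $X$, the function $q_X$ is the increasing pointwise limit on $(0,1]$ of continuous nondecreasing functions, namely its averages over $[u-1/n,u]$, with $q_X$ extended by a constant to the left.

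\emph{Step 1: subgradients are Gibbs measures.} Let $\mathcal M$ be the set of probability measures $Q=\psi(u)\,\D u+m\delta_1$ on $[0,1]$ with $\psi$ nondecreasing. It is convex and weakly compact. For $\gamma\in\Gg$, let $\partial(\gamma)$ be the set of $Q\in\mathcal M$ such that
\[
\rho(q)\ge\rho(\gamma)+\int(q-\gamma)\,\D Q\quad\text{for all continuous nondecreasing }q.
\]
This set is convex. It is nonempty, since it contains the limit points of any maximizing sequence in the representation of $\rho(\gamma)$. By monotone approximation, each of its elements satisfies \eqref{eq:linear}.

Call $Q$ a \emph{Gibbs measure} for $\gamma$ if $Q=\delta_1$, or if $Q$ has a density proportional to $e^{\theta\gamma}$ with $\theta\ge0$. Let $Q\in\partial(\gamma)$. If $\psi=0$, then $Q=\delta_1$. Otherwise the function $\phi$ of Lemma~\ref{lem:linear} is not constant. By hypothesis, $\psi+m\chi$ then lies in the span of $1$ and $\phi$ for every density $\chi$. This forces $m=0$ and $\psi=\theta\phi+\text{const}$. Therefore $\psi'=\theta\gamma'\psi$, and $Q$ is a Gibbs measure.

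Distinct Gibbs measures for $\gamma$ are linearly independent. So the convex set $\partial(\gamma)$ has a single element $Q_\gamma$. By compactness of $\mathcal M$, the map $\gamma\mapsto Q_\gamma$ is continuous from the uniform to the weak topology. For $\gamma,q\in\Gg$ we have
\[
\int(q-\gamma)\,\D Q_\gamma\le\rho(q)-\rho(\gamma)\le\int(q-\gamma)\,\D Q_q .
\]
Hence $\rho$ is continuously differentiable along smooth finite dimensional families in $\Gg$, with gradient $Q_\gamma$.

The same is true of $\EVaR_\eta$ for each $\eta\in[0,\infty]$. Indeed, the entropy of the Gibbs measure increases strictly and continuously from $0$ to $\infty$ with $\theta$. The Gibbs measure $Q^\eta_\gamma$ of entropy $\eta$, with $Q^\infty_\gamma=\delta_1$, attains $\EVaR_\eta(\gamma)$ and depends continuously on $\gamma$. It is therefore the gradient.

\emph{Step 2: the penalty depends only on entropy.} We claim that
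\begin{equation}\label{eq:Gamma}
\Gamma(\eta)=\sup_{t>0}\{t\EVaR_\eta(\gamma)-\rho(t\gamma)\},\qquad\eta\in[0,\infty],
\end{equation}
does not depend on $\gamma\in\Gg$. Take $\gamma_0,\gamma_1\in\Gg$, put $\gamma_s=(1-s)\gamma_0+s\gamma_1$, and define
\[
\Xi(s,r)=\arctan\bigl(\EVaR_\eta(e^r\gamma_s)-\rho(e^r\gamma_s)\bigr),\qquad(s,r)\in[0,1]\times\RR .
\]
By the definition of $\Gg$, there is $N>0$ with $|\gamma_1'-\gamma_0'|\le N\gamma_s'$ for all $s$. Any two Gibbs measures $Q,Q'$ for $\gamma_s$ are stochastically ordered, so integration by parts gives
\[
\Bigl|\int(\gamma_1-\gamma_0)\,\D(Q-Q')\Bigr|\le N\Bigl|\int\gamma_s\,\D(Q-Q')\Bigr| .
\]
By Step 1, it follows that $|\Xi_s|\le N|\Xi_r|$.

For $\epsilon>0$, the function $\Xi+\epsilon(2Ns-\sqrt{1+r^2})$ attains its maximum. At a maximum point with $s<1$ we would have $\Xi_s\le-2N\epsilon$ and $|\Xi_r|\le\epsilon$, which is impossible. So the maximum lies on $s=1$. Letting $\epsilon\to0$ gives $\sup\Xi(0,\cdot)\le\sup\Xi(1,\cdot)$, and the claim follows by symmetry.

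\emph{Step 3: the representation.} By \eqref{eq:Gamma}, the function $\Gamma$ is nondecreasing, lower semicontinuous and at least $-\rho(0)$. Also $\rho(\gamma)\ge\EVaR_\eta(\gamma)-\Gamma(\eta)$ for $\gamma\in\Gg$. Equality holds for the $\eta$ with $Q^\eta_\gamma=Q_\gamma$, because then $t=1$ is a critical point of the concave function in \eqref{eq:Gamma}. In particular $\Gamma(0)<\infty$. Since $\EVaR_\eta\uparrow\EVaR_\infty$ and $\Gamma(\eta)\le\Gamma(\infty)$, we obtain
\[
\rho(\gamma)=\sup_{0\le\eta<\infty}\{\EVaR_\eta(\gamma)-\Gamma(\eta)\},\qquad\gamma\in\Gg .
\]
Both sides are Lipschitz in the supremum norm and continuous along bounded increasing sequences. The identity therefore extends to all bounded quantile functions.

It remains to show that $\Gamma$ is convex. Let $\eta_0,\eta_1<\infty$, $\lambda\in(0,1)$ and $0\le\eta<(1-\lambda)\eta_0+\lambda\eta_1$. By \eqref{eq:bernoulli}, the inequality
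\[
\EVaR_\eta(X)<(1-\lambda)\EVaR_{\eta_0}(X)+\lambda\EVaR_{\eta_1}(X)
\]
holds for some bounded $X$. Densities of bounded entropy are uniformly integrable, so these three functionals are continuous under bounded almost everywhere convergence. Hence the inequality also holds for some $\gamma\in\Gg$. Using this $\gamma$ in \eqref{eq:Gamma} gives $\Gamma(\eta)\le(1-\lambda)\Gamma(\eta_0)+\lambda\Gamma(\eta_1)$. Now let $\eta\uparrow(1-\lambda)\eta_0+\lambda\eta_1$ and use lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
Under $\PP^0$, the process $w^0=\int\sigma^{-1}\,\D x$ is a Brownian motion, and $x$ is adapted to its filtration. We use the following fact \cite{BDHPS}. A backward equation driven by $w^0$, whose generator is Lipschitz and bounded at the origin and whose terminal value has a moment of order $r>1$, has a unique solution $(U,Z)$ such that $\sup_t|U_t|$ and $(\int_0^T|Z_t|^2\,\D t)^{1/2}$ have moments of order $r$. In the equations below, $U_0$ is a constant that does not depend on $\pi$. By H\"older's inequality, the stochastic integrals with respect to $w$ that occur are martingales under $\PP$.

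(i) Solve
\[
\D U_t=-\min_{a\in\Act}\bigl\{Z_t\sigma^{-1}b(t,x_t,a)+c(t,x_t,a)\bigr\}\,\D t+Z_t\,\D w^0_t,\qquad U_T=g(x_T).
\]
Then $U+y$ is a $\PP$-submartingale, so $\EE[C^\pi]\ge U_0$. A measurable selection of the minimizing action on Wiener space, followed by a Girsanov transformation, gives a strict solution with equality. Applying the same argument to $(-c,-g)$ gives a strict maximizer. Now use the first selection before time $s$ and the second afterwards. The Girsanov density is continuous in $s$ in every $L^r(\PP^0)$, $r<\infty$. So the expected cost is continuous in $s$ and takes all intermediate values.

(ii) The case $\theta=0$ is covered by (i). For $0<\theta<\infty$, use the generator $\min_a\{Z_t\sigma^{-1}b+\theta cU_t\}$ and the terminal value $e^{\theta g(x_T)}$. Then $e^{\theta y}U$ is a submartingale under every solution, and a martingale under the strict solution given by the minimizing action.

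For $\theta=\infty$, put $\underline C=\int_0^T\min_ac(t,x_t,a)\,\D t+g(x_T)$. We have $C^\pi\ge\underline C$, and $\esssup\underline C$ does not depend on $\pi$. So $J(\infty)=\esssup\underline C$, and a feedback that minimizes $c$ attains it.

If $|C^\pi|\le B$, then $\theta\mapsto\Ent_\theta(C^\pi)$ is Lipschitz on $[0,\infty)$ with constant $B^2/2$, and hence so is $J$. For $\epsilon>0$, \eqref{eq:girsanov} gives $\PP(\underline C>J(\infty)-\epsilon)\ge c_\epsilon>0$ uniformly in $\pi$. Therefore
\[
J(\infty)\ge J(\theta)\ge J(\infty)-\epsilon+\theta^{-1}\ln c_\epsilon,
\]
which proves continuity at $\infty$.
\end{proof}

\end{document}
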